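# The Price of Uniform Sampling in Adaptive Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Wu and Ward bounded the complexity of AdaGrad-Norm on interpolating finite sums in terms of the largest smoothness constant of the components. They suggested that importance sampling could replace it by the average $\bar L$. Such sampling requires the very constants that an adaptive method should not need, so we determine what the unmodified algorithm achieves in terms of $\bar L$. Suppose that every component is $\mu$-strongly convex and that the initial stepsize is at most $1/\bar L$. We prove that the worst-case number of iterations needed to reach squared distance $\epsilon$ is $\epsilon^{-\mathcal E+o(1)}$, and we find $\mathcal E$ exactly. Linear convergence holds when $\kappa=\bar L/\mu$ is below a sharp threshold, which never exceeds $4.6$. For large $\kappa$, we have $\mathcal E=c_*\kappa+O(1)$ with $c_*\approx0.0313$. Thus the complexity $O(\kappa\log\frac1\epsilon)$ of importance sampling becomes $\exp(\Theta(\kappa\log\frac1\epsilon))$. We also show that the Restricted Uniform Inequality of Gradients (RUIG) suffices for a polynomial bound independent of the largest smoothness constant.

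## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where each $f_i$ is convex and $L_i$-smooth, and all components share a minimizer $x^*$.

If $F$ is $\mu$-strongly convex, tuned stochastic gradient descent (SGD) converges linearly (Moulines and Bach, 2011). Needell et al. (2016) obtained the complexity $O(\frac{L_{\max}}{\mu}\log\frac1\epsilon)$, where $L_{\max}=\max_iL_i$. Sampling in proportion to $L_i$ replaces $L_{\max}$ by the average $\bar L$, which can be smaller by a factor of order $n$. They also showed that uniform sampling cannot achieve this in general: if only one component depends on some coordinate, every method must wait to draw it.

AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) and its scalar version AdaGrad-Norm (Ward et al., 2019) set the stepsize from the observed gradients. Xie et al. (2020) proved that AdaGrad-Norm needs $O(\log\frac1\epsilon)$ iterations when its initial stepsize is below $1/L_{\max}$, and $O(\frac1\epsilon)$ iterations otherwise. Their key assumption, RUIG, asks that a fixed fraction of the components have a large gradient at each point away from $x^*$. Both bounds depend on $L_{\max}$, and their first open problem is to replace it by $\bar L$ through importance sampling.

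If the $L_i$ are known, this is immediate. One samples in proportion to $L_i$, rescales the components to equal smoothness, and applies their theorem. We ask whether adaptivity gives the improvement without this knowledge. The example of Needell et al. does not settle the question, because RUIG excludes it.

Later analyses do not settle it either. Vaswani et al. (2020) use $L_{\max}$. The affine-variance constants of Faw et al. (2022) and Wang et al. (2023) are not controlled by $\bar L$ and $\mu$. The heavy-tail results of Liu (2026) and Jiang (2027) need a moment of order above one, whereas $\bar L$ controls only the first moment. These two papers, and Ou and Wang (2026), also give lower bounds for AdaGrad on noisy problems. The closest in technique is that of Jiang (2027), in which rare additive noise at widely separated scales inflates the accumulator on a non-convex objective. Our construction also uses separated scales, but its components are strongly convex and its noise vanishes at the solution.

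**Notations.** $\|\cdot\|$ is the Euclidean norm, $x^{(k)}$ is the $k$-th coordinate of $x$, and $\mathbf e_k$ is the $k$-th basis vector. $\mathbb P_i$ and $\mathbb E_i$ refer to a uniform index. Asymptotic notation refers to $\epsilon\to0$ with the other parameters fixed. Positive constants $c,C$ may change from line to line. In the upper bounds they never depend on $\epsilon$, $n$, $d$ or $L_{\max}$.

### 1.1 Main Contributions

In the analysis of Xie et al., the accumulator passes once from an unstable stage to a stable one. When only $\bar L$ is bounded, two mechanisms can alternate about $\kappa$ times:

- **Holding.** Rare stiff components keep the error small but above $\epsilon$. The accumulator hardly grows, so this lasts a long time.
- **Jumping.** During that time a much rarer and stiffer component is drawn. It multiplies the accumulator by a power of $1/\epsilon$, which makes the next holding period longer by the same factor.

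We show that this cascade is the worst case. Informally:

1. Under RUIG, the complexity is polynomial in $1/\epsilon$ from any initial stepsize, uniformly in $n$, $d$ and $L_{\max}$ (Theorem 1).
2. The degree of the polynomial must grow linearly in $\kappa$, even if every component is strongly convex (Theorem 2).
3. For strongly convex components and initial stepsizes at most $1/\bar L$, we find the exact degree and the exact threshold for linear convergence (Theorem 3).

**Table 1:** Iterations needed for $\min_t\|x_t-x^*\|^2\le\epsilon$ with $\mu$-strongly convex components. Sampling is uniform unless stated otherwise.

| Algorithm | Initial stepsize | Iterations | Source |
|---|---|---|---|
| SGD, importance sampling | tuned | $O(\kappa\log\frac1\epsilon)$ | Needell et al. |
| AdaGrad-Norm | $<1/L_{\max}$ | $C(L_{\max})\log\frac1\epsilon$ | Xie et al. |
| AdaGrad-Norm | arbitrary | $C(L_{\max})/\epsilon$ | Xie et al. |
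| AdaGrad-Norm | arbitrary | $O(\epsilon^{-96\kappa-3/2})$ | Theorem 1 |
| AdaGrad-Norm, $\kappa>9$ | $\le1/(4\mu)$ | at least $\epsilon^{-(\kappa-1)/32+o(1)}$ | Theorem 2 |
| AdaGrad-Norm | $\le1/\bar L$ | exactly $\epsilon^{-\mathcal E+o(1)}$ | Theorem 3 |

## 2 Problem Setup

Given $x_0$ and $b_0,\eta>0$, AdaGrad-Norm draws independent uniform indices $\xi_0,\xi_1,\dots$ and sets
$$G_t=\nabla f_{\xi_t}(x_t),\qquad b_{t+1}^2=b_t^2+\|G_t\|^2,\qquad x_{t+1}=x_t-\frac{\eta}{b_{t+1}}G_t .$$

**Assumptions.** We always assume (A1) and (A2), together with one of (A3a) and (A3b).

- **(A1) Convexity and interpolation.** Each $f_i$ is convex, $\nabla f_i(x^*)=0$, and $\|x_0-x^*\|^2\le\Delta_0$ for a given $\Delta_0>0$.
- **(A2) Bounded average smoothness.** Each $\nabla f_i$ is $L_i$-Lipschitz, and $\mathbb E_iL_i\le\bar L$.
- **(A3a) RUIG.** For fixed $\alpha,\gamma>0$, we have $\mathbb P_i(\|\nabla f_i(x)\|^2\ge\alpha\|x-x^*\|^2)\ge\gamma$ whenever $\|x-x^*\|^2>\epsilon$.
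- **(A3b) Strongly convex components.** Each $f_i$ is $\mu$-strongly convex, and $\kappa=\bar L/\mu>1$.

Assumption (A3b) is Example 2(i) of Xie et al. It implies RUIG with $\alpha=\mu^2$ and $\gamma=1$.

Let $\tau=\min\{t:\|x_t-x^*\|^2\le\epsilon\}$ and fix $\delta\in(0,1)$. The **worst-case complexity** $T(\epsilon,\delta)$ is the least $T$ such that $\mathbb P(\tau\le T)\ge1-\delta$ for every problem and starting point satisfying the assumptions, with any finite $n$ and $d$.

RUIG is a small-ball condition in the sense of Mendelson (2015). Its role here is to ensure that components of moderate smoothness already pull the iterate toward $x^*$.

**Lemma 1 (Truncation).** *Whenever $\|x-x^*\|^2>\epsilon$,*
$$\mathbb E_i\big[\langle\nabla f_i(x),x-x^*\rangle\mathbf 1\{L_i\le\ell\}\big]\ge\nu\|x-x^*\|^2 .$$
*Here $(\ell,\nu)=(2\bar L/\gamma,\ \alpha\gamma^2/(4\bar L))$ under (A3a), and $(\ell,\nu)=(2\bar L,\ \mu/2)$ under (A3b).*

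## 3 The Complexity Exponent

For $\theta>-1$, $w\ge1$ and $u\in[0,1)$, define
$$\varphi_\theta(w)=\int_0^{\log w}e^{-\theta v}\,dv,\qquad m(\theta)=\min_{w>1}\frac{w+1}{\varphi_\theta(w)},$$
$$m_u(\theta)=m(\theta)(1-u)\int_0^1(1-uv)^{\theta-1}\,dv,\qquad s(\theta)=\frac{\theta}{\theta+2}.$$
For $\theta\neq0$ we have $\varphi_\theta(w)=(1-w^{-\theta})/\theta$.

Let $a=\eta\mu/b_0<1$ be the initial stepsize in units of $1/\mu$. For a tuple $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ of positive numbers, put
$$\operatorname{cost}(\boldsymbol\theta)=m_a(\theta_1)+\sum_{k=2}^Km(\theta_k),\qquad \operatorname{val}(\boldsymbol\theta)=\frac12\sum_{k=1}^{K-1}s(\theta_k)+s(\theta_K).$$
The empty tuple has cost and value zero. The exponent and the threshold are
$$\mathcal E(\kappa,a)=\sup\{\operatorname{val}(\boldsymbol\theta):\operatorname{cost}(\boldsymbol\theta)<\kappa-1\},\qquad \kappa_c(a)=1+m_a(0).$$

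To motivate these definitions, take $\mu=\eta=1$ and a small stepsize $h$. Ordinary components multiply the error by $1-h$. Suppose that a fraction $p$ have curvature $(w+1)/h$ and multiply it by $-w$. To first order in $h$, the negative moment of order $\theta$ of the error stops growing when $p=h/\varphi_\theta(w)$. For the best $w$, this adds $m(\theta)$ to $\bar L$. Moment equations of this kind govern the tails of random linear recursions (Kesten, 1973; Goldie, 1991), including SGD (Gürbüzbalaban et al., 2021).

If the iterate is held at distance $\rho$, it reaches distance $\sqrt\epsilon$ after about $h^{-1}(\rho/\sqrt\epsilon)^\theta$ steps. The accumulator doubles after about $h^{-1}\rho^{-2}$ steps. Balancing these times gives a holding period of $h^{-1}\epsilon^{-s(\theta)}$ steps.

**Example 1. Equal entries.** We have $m(2)=\min_w2w^2/(w-1)=8$, attained at $w=2$. So $K$ copies of $2$ cost at most $8K$ and have value $(K+1)/4$. For $\kappa>9$, the choice $K=\lceil(\kappa-1)/8\rceil-1$ gives value at least $(\kappa-1)/32$. At $\kappa=100$ the value is $13/4$.

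**Example 2. Small initial stepsizes.** The number $m(0)\approx3.591$ is the root of $\log w=1+1/w$. As $a\downarrow0$, the threshold $\kappa_c(a)=1+m(0)\frac{1-a}{a}\log\frac1{1-a}$ increases to $1+m(0)\approx4.591$.

**Lemma 2 (Properties of the exponent).** *Let $\kappa>1$ and $0<a\le1/\kappa$.*

*(a) The function $m$ is continuous and strictly increasing, and $m(0)>3$. For $\theta\ge0$, $m_u(\theta)$ is nonincreasing in $u$, and $m_0=m$. There is $\bar\theta\ge1$ such that $m_a(\theta)\ge\frac32(\kappa-1)$ for all $\theta\ge\bar\theta$.*

*(b) $\mathcal E(\kappa',a)\to\mathcal E(\kappa,a)$ as $\kappa'\downarrow\kappa$.*

*(c) If $\kappa>\kappa_c(a)$, then $\mathcal E(\kappa,a)>0$. In all cases,*
$$c_*(\kappa-1)-\tfrac12\le\mathcal E(\kappa,a)\le c_*(\kappa-1)+1,\qquad c_*=\max_{\theta>0,\,w>1}\frac{1-w^{-\theta}}{2(\theta+2)(w+1)} .$$

Taking $\theta=w=2$ gives $c_*\ge1/32$. Numerically, $c_*\approx0.0313$.

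## 4 Convergence Rates

All proofs are in the Appendix. We begin with a guarantee that does not involve $L_{\max}$.

**Theorem 1 (Upper bound from any initial stepsize).** *Let $b_0,\eta>0$.*

***Case 1:*** *Under (A3a), $T(\epsilon,\delta)=O\big(\epsilon^{-3/2-192\bar L^2/(\alpha\gamma^2)}\big)$.*

***Case 2:*** *Under (A3b), $T(\epsilon,\delta)=O\big(\epsilon^{-3/2-96\kappa}\big)$.*

RUIG cannot be replaced by strong convexity of $F$. In the example of Needell et al., $\bar L/\mu$ stays bounded while $\tau$ is of order $n$, so the worst case is infinite.

The condition number in the exponent is unavoidable.

**Theorem 2 (Lower bound).** *Let $\boldsymbol\theta$ have length $K\ge1$, and suppose that one of the following holds.*

***Case 1:*** *$b_0\ge\eta\bar L$ and $\operatorname{cost}(\boldsymbol\theta)<\kappa-1$.*

***Case 2:*** *$b_0\ge4\eta\mu$, $\boldsymbol\theta=(2,\dots,2)$ and $8K<\kappa-1$.*

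*Then for every small $\epsilon$ there is a problem on $\mathbb R^K$ that satisfies (A1), (A2) and (A3b), has $n$ polynomial in $1/\epsilon$, and has*
$$\tau\ge\epsilon^{-\operatorname{val}(\boldsymbol\theta)+o(1)}\quad\text{with probability }1-o(1).$$

Our main result states that these problems attain the worst possible exponent.

**Theorem 3 (Exact worst-case exponent).** *Assume (A3b) and $b_0\ge\eta\bar L$, and let $a=\eta\mu/b_0$.*

***Case 1:*** *If $\kappa<\kappa_c(a)$, then $T(\epsilon,\delta)=O(\log\frac1\epsilon)$.*

***Case 2:*** *If $\kappa\ge\kappa_c(a)$, then*
$$\lim_{\epsilon\to0}\frac{\log T(\epsilon,\delta)}{\log(1/\epsilon)}=\mathcal E(\kappa,a).$$
*The limit is positive when $\kappa>\kappa_c(a)$.*

**Remark 1.** With $L_{\max}$ fixed, a small initial stepsize guarantees linear convergence (Xie et al., 2020). With only $\bar L$ fixed and $\kappa\ge4.6$, no initial stepsize is small enough.

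**Remark 2.** The loss is caused by the stepsize rule. Under (A3b), the stochastic Polyak stepsize $(f_i(x)-f_i(x^*))/\|\nabla f_i(x)\|^2$ (Loizou et al., 2021) is at least $1/(2L_i)$. It multiplies $\|x-x^*\|^2$ by at most $1-\mu/(2L_i)$. By Jensen's inequality, the expected factor under uniform sampling is at most $1-1/(2\kappa)$. A method that knows the values $f_i(x^*)$ therefore solves our hard problems in $O(\kappa\log\frac1\epsilon)$ iterations from the same samples.

## 5 Multi-Stage Framework

From now on, $x^*=0$ and $\eta=1$. Under (A3b) we also take $\mu=1$, so that $\bar L=\kappa$ and $b_0=1/a$. This normalization replaces $f_i(x)$ by $f_i(x^*+\eta x)/(\mu\eta^2)$ and $b_t$ by $b_t/(\mu\eta)$, with $\mu$ omitted under (A3a). It divides $\epsilon$ and $\Delta_0$ by $\eta^2$.

### 5.1 Growth of $b_t$ on the Hard Problem

Fix $\boldsymbol\theta$ as in Theorem 2. Choose constants $M_1>m_a(\theta_1)$ and $M_k>m(\theta_k)$ for $k\ge2$, with $\sum_kM_k<\kappa-1$. In Case 2, also take $M_1<9$. Let $w_k$ attain the minimum defining $m(\theta_k)$. Set
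$$\lambda=\log\tfrac1\epsilon,\qquad \sigma=\lambda\sqrt\epsilon,\qquad \rho_k=\epsilon^{s(\theta_k)/2},\qquad \zeta_k=\rho_k\lambda^{-2/\theta_k},$$
$$H_1=b_0,\qquad H_{k+1}=\frac{H_k\zeta_k}{\lambda^3\rho_k^2},\qquad T_k=\Big\lfloor\frac{H_k}{\lambda\rho_k^2}\Big\rfloor,\qquad \Lambda_k=(H_k-1)(w_k+1).$$
In stage $k$, the accumulator will stay near $H_k$ and coordinate $k$ will be held at scale $\rho_k$. Since $0<s(\theta_k)<1$, we have $\sigma=o(\zeta_k)$ for every $k$, and $H_{k+1}/H_k=\epsilon^{-s(\theta_k)/2+o(1)}$.

Let $\operatorname{clip}_\rho$ be the projection onto $[-\rho,\rho]$. Let $\chi(y)=\min\{1,\max\{0,y-1\}\}$ and $v_k=\mathbf e_k+\sigma\mathbf e_{k+1}$. The components are as follows.

| Type | $\nabla f_i(x)$ | Fraction of components |
|---|---|---|
| hold-$k$, $k\le K$ | $x+\Lambda_k\operatorname{clip}_{\rho_k}(x^{(k)})\,\mathbf e_k$ | $p_k=(1+o(1))M_k/\Lambda_k$ |
| jump-$k$, $k<K$ | $x+H_{k+1}\,\chi(\langle v_k,x\rangle/\zeta_k)\,v_k$ | $q_k=(1+o(1))\lambda/T_k$ |
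| plain | $x$ | the remainder |

A pair $(x,b)$ is an **entry state for stage $k$** if
$$H_k\le b\le(1+o(1))H_k,\qquad \sigma/2\le|x^{(k)}|\le\rho_k,$$
and
$$x^{(j)}\in[-2,0]\ \text{ for }j<k,\qquad x^{(j)}=0\ \text{ for }j>k.\tag{1}$$
All $o(1)$ terms are deterministic.

**Lemma 3 (One stage).** *Suppose that the run is in an entry state for stage $k$ at a stopping time. With conditional probability $1-o(1)$, the following holds. If $k<K$, the run reaches an entry state for stage $k+1$ while keeping $\|x_t\|^2>\epsilon$. If $k=K$, it keeps $\|x_t\|^2>\epsilon$ for $T_K$ further steps.*

### 5.2 Upper Bounds on $b_t$ for Every Problem

Fix $\beta\in(1,2]$ and divide the run into **epochs**:
$$t_1=0,\qquad B_j=b_{t_j},\qquad t_{j+1}=\min\{t>t_j:b_t>\beta B_j\}.$$
Epoch $j$ *occurs* if $t_j<\tau$. Its steps form the set $I_j=\{t:t_j\le t<\min(t_{j+1},\tau)\}$. If it does not occur, we set $B_j=0$. We write $\mathbb E_j$ for expectation given the history at time $t_j$, on the event that epoch $j$ occurs.

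The following quantity measures how much of $\bar L$ comes from components near the scale $B/y$:
$$W_y(B)=B\,\mathbb E_i\Psi(yL_i/B),\qquad \Psi(v)=\min\{v^{1/2},v^2\}.$$
Call epoch $j$ **calm** if $B_j\ge\ell$ and $W_1(B_j)\le\nu/16$, with $\ell,\nu$ from Lemma 1. Below, $N$ is a fixed positive integer, and $C$ may depend on $N$ and $\beta$.

**Lemma 4 (Growth in one epoch).** *Let $j\le N$.*

*(a) $\mathbb E_j|I_j|\le CB_j/\epsilon$ and $\mathbb E_jB_{j+1}\le CB_j\epsilon^{-1/2}$.*

*(b) If epoch $j$ is calm, then $\mathbb E_jB_{j+1}\le CB_j$.*

*(c) For $y>0$, the sum of $W_y(B_k)$ over all occurring epochs $k$ is at most $c_\beta y\bar L$, where $c_\beta=(1-\beta^{-1/2})^{-1}+(1-\beta^{-1})^{-1}$.*

**Lemma 5 (Number of epochs).** *There is an $N$, independent of $\epsilon,n,d$ and $L_{\max}$, such that epoch $N+1$ occurs with probability at most $\delta/2$.*

For the exact exponent we need a finer estimate. Fix $A>1$ and define
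$$M(B)=\mathbb E_i[(L_i-1)\mathbf 1\{B<L_i\le AB\}],$$
$$m_{u,\beta}(\theta)=m(\theta)(1-u)\int_0^{1/\beta}(1-uv)^{\theta-1}dv .$$

**Lemma 6 (Cost of a long epoch).** *Assume (A3b) and $b_0\ge\kappa$. Let $j\le N$, $B=B_j$, and fix $c_0>0$.*

*(a) Fix $\theta\in(-1,0)$. If $m_{1/B,\beta}(\theta)\ge\kappa-1+c_0$, then*
$$\mathbb E_j|I_j|\le CB\log\tfrac1\epsilon,\qquad \mathbb E_jB_{j+1}\le CB.$$

*(b) Let $\theta$ lie in a fixed compact subset of $(0,\infty)$. If $m_{1/B,\beta}(\theta)\ge M(B)+\frac{\kappa m(\theta)}{A\theta}+c_0$, then*
$$\mathbb E_j|I_j|\le CB\epsilon^{-s(\theta)},\qquad \mathbb E_jB_{j+1}\le CB\epsilon^{-s(\theta)/2},$$
*with $C$ uniform over that compact set.*

## 6 Discussions

The largest smoothness constant can be removed from the guarantee of Xie et al. without changing the algorithm, and RUIG is what makes this possible. The price is that the average condition number moves from a prefactor into the exponent of $1/\epsilon$.

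These are worst-case statements. As is usual for complexity lower bounds, the hard problem depends on $\epsilon$ and on the algorithm's parameters, so the results do not describe the eventual rate on one fixed problem.

Three questions remain open. First, we do not know the exact exponent when $b_0<\eta\bar L$, or its optimal dependence on $(\alpha,\gamma)$ under RUIG alone. Second, our hard components are piecewise quadratic, and least squares may have a smaller exponent. Third, our construction uses a dimension of order $\kappa$, and the answer in a fixed dimension may be different.

# Supplementary Material

Appendix A derives the theorems from the lemmas. Appendices B, C and D prove the lemmas.

We write $r_t=\|x_t\|$ and $h_t=1/b_{t+1}$, and let $\mathcal F_t$ be the history before $\xi_t$ is drawn. We use the standard co-coercivity inequality: if $f$ is convex and $L$-smooth with $\nabla f(0)=0$, then $\|\nabla f(x)\|^2\le L\langle\nabla f(x),x\rangle$.

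## A Proof of the Theorems

The upper bounds share one step. Take $N$ from Lemma 5. For each $j\le N$, apply the conditional Markov inequality to $|I_j|$ and to $B_{j+1}$, each with failure probability $\delta/(4N)$. With probability at least $1-\delta$, at most $N$ epochs occur, and in each of them
$$|I_j|\le\frac{4N}\delta\,\mathbb E_j|I_j|,\qquad B_{j+1}\le\frac{4N}\delta\,\mathbb E_jB_{j+1}.$$
We call this the *good event*. Note that $\tau=\sum_j|I_j|$.

### A.1 Proof of Theorem 1

Take $\beta=2$, so that $c_\beta<6$, and work on the good event. By Lemma 4(a), the first $B_j\ge\ell$, if there is one, is at most $C\epsilon^{-1/2}$.

By Lemma 4(c), at most $96\bar L/\nu$ epochs with $B_j\ge\ell$ fail to be calm. Each of these multiplies $B_j$ by at most $C\epsilon^{-1/2}$. Each calm epoch multiplies it by at most $C$. Hence every $B_j$ is at most $C\epsilon^{-1/2-48\bar L/\nu}$, and Lemma 4(a) gives
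$$\tau\le C\epsilon^{-3/2-48\bar L/\nu}.$$
Substituting the two values of $\nu$ proves both cases. ∎

### A.2 Proof of Theorem 2

We first check that the problem of Section 5.1 is admissible. In Case 1, $M_1/\Lambda_1<1/2$ because $b_0\ge\kappa$. In Case 2, $M_1/\Lambda_1<1$ because $\Lambda_1\ge9$. All other hold and jump fractions tend to zero, so the fractions sum to less than one.

Let $n$ be the ceiling of $\lambda$ divided by the smallest of the numbers $M_k/\Lambda_k$ and $\lambda/T_k$. Then $n$ is polynomial in $1/\epsilon$. Rounding the fractions to multiples of $1/n$ changes them by factors $1+o(1)$.

Each $f_i$ is $\frac12\|x\|^2$ plus a convex function of one linear form, and $\nabla f_i(0)=0$. Since $\|v_k\|^2\le2$,
$$\mathbb E_iL_i\le1+\sum_{k\le K}p_k\Lambda_k+\sum_{k<K}\frac{2q_kH_{k+1}}{\zeta_k}=1+\sum_kM_k+o(1)<\kappa .$$
Here each term of the last sum is $O(1/\lambda)$.

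Take $x_0=\rho_1\mathbf e_1$, which satisfies (A1) for small $\epsilon$. Then $(x_0,b_0)$ is an entry state for stage 1. Applying Lemma 3 a total of $K$ times gives, with probability $1-o(1)$,
$$\tau\ge T_K=\epsilon^{-\frac12\sum_{k<K}s(\theta_k)-s(\theta_K)+o(1)}.\qquad∎$$

### A.3 Proof of Theorem 3

**Case 1.** The function $m_{u,\beta}(\theta)$ is continuous in $(u,\beta,\theta)$ on $[0,a]\times[1,2]\times[-\frac12,0]$. Also $m_{u,1}(0)\ge m_a(0)>\kappa-1$. By uniform continuity, there are $\beta>1$, $\theta<0$ and $c_0>0$ for which the hypothesis of Lemma 6(a) holds for all $B\ge b_0$. On the good event, every $B_j\le C$, and so $\tau\le C\log\frac1\epsilon$.

**Case 2.** The lower bound follows from Theorem 2 by taking the supremum over tuples. It is trivial if $\mathcal E=0$.

For the upper bound, fix $0<\iota<\min\{1,(\kappa-1)/2\}$ and take $\bar\theta$ from Lemma 2. Choose the remaining constants in this order:

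1. Choose $\beta\in(1,2]$ with $m(\bar\theta)(1-1/\beta)\le\iota/3$.
2. Take $N$ from Lemma 5 and put $\underline\theta=\iota/N$.
3. Choose $A>1$ so large that $\kappa m(\bar\theta)/(A\underline\theta)\le\iota/3$, and that $m(\theta)\le m_u(\theta)+\iota$ for all $u\le1/A$ and $\theta\in[0,\bar\theta]$.

For an occurring epoch $j$, define
$$\theta_j=\min\{\theta\ge\underline\theta:\ m_{1/B_j}(\theta)\ge M(B_j)+\iota\}.$$
We have $\theta_j\le\bar\theta$, because $M(B_j)\le\kappa-1$ and $m_{1/B_j}(\bar\theta)\ge m_a(\bar\theta)\ge\frac32(\kappa-1)$.

For $\theta\ge0$ and $v\in[0,1]$, we have $(1-u)(1-uv)^{\theta-1}\le1$. Hence $m_{u,\beta}(\theta_j)\ge m_u(\theta_j)-\iota/3$, and Lemma 6(b) applies with $c_0=\iota/3$. On the good event,
$$|I_j|\le CB_j\epsilon^{-s(\theta_j)},\qquad B_{j+1}\le CB_j\epsilon^{-s(\theta_j)/2}.\tag{2}$$

Fix an occurring epoch $J$ and let
$$\mathcal S=\{j\le J:\ \theta_j>\underline\theta,\ \text{and either }j=J\text{ or }B_{j+1}\ge AB_j\}.$$
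Let $\boldsymbol\theta_{\mathcal S}$ list the $\theta_j$ with $j\in\mathcal S$ in increasing order of $j$. By (2),
$$|I_J|\le C\epsilon^{-s(\theta_J)}\prod_{j<J}\frac{B_{j+1}}{B_j}.$$
Each index outside $\mathcal S$ contributes a factor at most $\max\{A,C\epsilon^{-\underline\theta}\}$. Since $N\underline\theta=\iota$, it follows that
$$|I_J|\le C\epsilon^{-\iota-\operatorname{val}(\boldsymbol\theta_{\mathcal S})}.\tag{3}$$

It remains to bound the cost of $\boldsymbol\theta_{\mathcal S}$. The intervals $(B_j,AB_j]$ for $j\in\mathcal S$ are disjoint, and every $L_i\ge1$. Therefore $\sum_{j\in\mathcal S}M(B_j)\le\kappa-1$. For $j\in\mathcal S$, minimality and continuity give $m_{1/B_j}(\theta_j)=M(B_j)+\iota$.

The first index of $\mathcal S$ thus satisfies $m_a(\theta_j)\le M(B_j)+\iota$. Every later index has $B_j\ge A$, and so
$$3<m(\theta_j)\le M(B_j)+2\iota.$$
In particular, $M(B_j)>1$ for each later index, which gives $|\mathcal S|\le\kappa$. Hence $\operatorname{cost}(\boldsymbol\theta_{\mathcal S})\le\kappa-1+2\kappa\iota$.

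Summing (3) over $J\le N$ yields
$$T(\epsilon,\delta)\le C\epsilon^{-\iota-\mathcal E(\kappa+3\kappa\iota,\,a)}.$$
Let $\epsilon\to0$, then let $\iota\to0$ and apply Lemma 2(b). Positivity of the limit is Lemma 2(c). ∎

## B Proof of the Lemmas in Sections 2 and 3

### B.1 Proof of Lemma 1

Under (A3a), Markov's inequality gives $\mathbb P_i(L_i>\ell)\le\gamma/2$. So with probability at least $\gamma/2$, both $L_i\le\ell$ and $\|\nabla f_i(x)\|^2\ge\alpha\|x\|^2$. For these indices, co-coercivity gives $\langle\nabla f_i(x),x\rangle\ge\alpha\|x\|^2/\ell$. For all other indices the inner product is nonnegative.

Under (A3b), at least half of the indices have $L_i\le2\bar L$, and every inner product is at least $\mu\|x\|^2$. ∎

### B.2 Proof of Lemma 2

(a) For $\theta>-1$, the ratio $\varphi_\theta(w)/(w+1)$ vanishes as $w\downarrow1$ and as $w\to\infty$. Its maximum $1/m(\theta)$ is therefore attained. For fixed $w>1$, the ratio is convex and strictly decreasing in $\theta$. So $1/m$ is convex, hence continuous, and is strictly decreasing. The inequality $3\log w<w+1$ gives $m(0)>3$.

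For $\theta\ge0$, the integrand $\frac{1-u}{1-uv}(1-uv)^\theta$ is nonincreasing in $u$, and so is $m_u(\theta)$. For $\theta>0$ we have $m(\theta)\ge2\theta$. Thus
$$m_a(\theta)\ge2\,\frac{1-a}{a}\big(1-(1-a)^\theta\big)\ge2(\kappa-1)\big(1-(1-a)^\theta\big),$$
which provides $\bar\theta$.

(b) We first show that if $m_a(\theta)\le\kappa-1$ and $0<\theta'<\theta$, then $m_a(\theta')<m_a(\theta)$. With $w'=1/(1-a)$,
$$m_a(\theta)=\frac{1-a}{a}\min_{w>1}\,(w+1)\frac{\varphi_\theta(w')}{\varphi_\theta(w)}.$$
Since $\kappa-1\le(1-a)/a$, a minimizer satisfies $w>w'$. For this $w$,
$$\frac{\varphi_\theta(w)}{\varphi_\theta(w')}=1+\frac{\int_{\log w'}^{\log w}e^{-\theta(v-\log w')}dv}{\int_0^{\log w'}e^{\theta(\log w'-v)}dv}$$
is strictly decreasing in $\theta$. This proves the claim.

Now take nearly optimal tuples for a sequence $\kappa'\downarrow\kappa$. By (a), their lengths and entries are bounded. Along a subsequence they converge to a tuple with nonnegative entries, cost at most $\kappa-1$, and value $\lim_{\kappa'\downarrow\kappa}\mathcal E(\kappa',a)$.

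Deleting the zero entries does not decrease the value. It does not increase the cost either, because $m_a\le m$. If any entries remain, decreasing them slightly makes the cost strictly less than $\kappa-1$ and changes the value arbitrarily little. So the limit is at most $\mathcal E(\kappa,a)$. The reverse inequality follows from monotonicity in $\kappa$.

(c) If $m_a(0)<\kappa-1$, a single small positive entry is feasible, so $\mathcal E>0$.

We have $c_*=\max_{\theta>0}s(\theta)/(2m(\theta))$. The maximum is attained at some $\theta_*$, because the ratio vanishes at $0$ and at $\infty$. Every nonempty feasible tuple satisfies
$$\operatorname{val}(\boldsymbol\theta)=\tfrac12s(\theta_1)+\tfrac12s(\theta_K)+\tfrac12\sum_{k\ge2}s(\theta_k)\le1+c_*(\kappa-1).$$
Conversely, $\lceil(\kappa-1)/m(\theta_*)\rceil-1$ copies of $\theta_*$ form a feasible tuple of value at least $c_*(\kappa-1)-\frac12$. ∎

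## C Proof of Lemma 3

Restart the clock at the entry state. Drop the subscript $k$ from $\theta,w,\rho,\zeta,H,T,\Lambda,M,p,q$, and put $z=1-1/H$.

**Step 1: a comparison process.** Fix a constant $\underline w\in(1,w)$, chosen close to $w$ below. Let $Y_0=\sigma/2$ and
$$Y_{t+1}=\begin{cases}z\min\{\underline wY_t,\ \rho/2\}&\text{if }\xi_t\text{ is hold-}k,\\ zY_t&\text{otherwise.}\end{cases}$$
Let $S_0$ be the sign of $x_0^{(k)}$, and let $S_t$ change sign at every hold-$k$ draw. Let $t^*$ be the first $t$ at which $S_t=1$ and $\xi_t$ is jump-$k$. Put $t^*=\infty$ if $k=K$.

We show that each of the following events has probability $1-o(1)$:

- **(E1)** $Y_t>\sqrt\epsilon$ for all $t\le T$.
- **(E2)** At most $\sqrt\lambda\,pT$ of the first $T$ draws are hold-$k$.
- **(E3)** If $k<K$, then $t^*<T$ and $Y_{t^*}\ge2\zeta$.

Event (E2) follows from Markov's inequality. For the others, put $V_t=Y_t^{-\theta}$. Then
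$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le\Phi V_t+p(z\rho/2)^{-\theta},\qquad \Phi=z^{-\theta}(1-p+p\underline w^{-\theta}).$$
Direct calculation gives
$$(H-1)(1-\Phi)=\theta z^{-\theta}\left[(1+o(1))\frac{M\varphi_\theta(\underline w)}{w+1}-\frac{m_{1/H}(\theta)}{m(\theta)}\right].$$
Here $\varphi_\theta(w)/(w+1)=1/m(\theta)$, and $M-m_{1/H}(\theta)$ is at least a positive constant. So the bracket is at least a positive constant when $\underline w$ is close enough to $w$. Since $p=O(1/H)$ and $z\ge1-a$,
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-c/H)V_t+C\rho^{-\theta}/H.\tag{4}$$

Stop (4) at the first time that $Y_t\le\sqrt\epsilon$, or at $T$ if this comes first. Using $\rho^{\theta+2}=\epsilon^{\theta/2}$, we find that (E1) fails with probability at most
$$\epsilon^{\theta/2}\big(V_0+CT\rho^{-\theta}/H\big)\le(2/\lambda)^\theta+C/\lambda=o(1).$$

For (E3), let $n_+$ and $n_-$ be the values of $\mathbb E[t^*+1]$ from the two initial signs. They satisfy
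$$n_-=1/p+n_+,\qquad n_+=1+pn_-+(1-p-q)n_+.$$
Thus $n_+=2/q$ and $n_-=1/p+2/q$. Both are $o(T)$, so $t^*<T$ with probability $1-o(1)$.

Iterating (4) gives $\mathbb EV_t\le e^{-ct/H}V_0+C\rho^{-\theta}$. Since $V_0\le\epsilon^{-\theta/2}$, this is $O(\rho^{-\theta})$ for $t\ge CH\lambda$. The draw $\xi_t$ is independent of $Y_t$. Hence the probability that some jump-$k$ draw before time $T$ has $Y_t<2\zeta$ is at most
$$Cq\big(H\lambda+T(\zeta/\rho)^\theta\big)=O(\lambda^3\rho^2+1/\lambda)=o(1).$$
This proves the claim for (E3).

**Step 2: the run dominates the comparison process.** On (E1)–(E3), we show by induction that for $t\le\min(t^*,T)$, condition (1) holds and
$$H\le b_t\le(1+o(1))H,\qquad Y_t\le S_tx_t^{(k)}\le w\rho.\tag{5}$$
This is true at entry. Suppose that it holds up to a time $t<\min(t^*,T)$.

*Inactive terms.* The term containing $\chi$ vanishes at every draw up to time $t$. Indeed, for $j<k$ we have $\langle v_j,x\rangle\le\sigma w\rho<\zeta_j$. For $j>k$ this inner product is zero. For $j=k$ it is negative at any jump-$k$ draw before $t^*$. The clipping terms of hold-$j$ components with $j>k$ also vanish. So the coordinates above $k$ remain zero.

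*The accumulator.* By (E2), the total contribution of coordinate $k$ to $b_{t+1}^2$ since entry is at most
$$Tw^2\rho^2+\sqrt\lambda\,pT(w+\Lambda)^2\rho^2=O(H^2/\sqrt\lambda).$$
For $j<k$, each gradient coordinate satisfies $|G^{(j)}|\le2+\Lambda_j=o(H)$. Up to time $t$, the coordinate $x^{(j)}$ has moved monotonically within $[-2,0]$, with stepsizes at least $1/(2H)$. So $\sum_{t'<t}|G_{t'}^{(j)}|\le4H$, and therefore $\sum_{t'\le t}|G_{t'}^{(j)}|^2=o(H^2)$.

These bounds are uniform in $t$, and the only bound on earlier accumulators that they use is $b\le2H$. They give the first part of (5) at time $t+1$. In particular, $h=h_t$ satisfies $1-o(1)\le hH\le1$.

*Earlier coordinates.* A coordinate $j<k$ is multiplied by a factor in $[1-h(1+\Lambda_j),1]\subset[0,1]$. So (1) is preserved.

*Coordinate $k$.* Put $y=S_tx_t^{(k)}$. Unless the draw is hold-$k$, the new value is $(1-h)y\in[zY_t,w\rho]$.

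For a hold-$k$ draw, define $\tilde w$ by $h\Lambda=(1-h)(\tilde w+1)$. Then $w-o(1)\le\tilde w\le w$, and
$$S_{t+1}x_{t+1}^{(k)}=(1-h)\big[(\tilde w+1)\min\{y,\rho\}-y\big].$$
If $y\le\rho$, the bracket equals $\tilde wy\in[\underline wY_t,w\rho]$. If $\rho<y\le w\rho$, it lies in $[(\tilde w+1-w)\rho,\tilde w\rho]\subset[\rho/2,w\rho]$. Since $z\le1-h\le1$, the induction is complete.

By (5) and (E1), $\|x_t\|^2>\epsilon$ for all $t\le\min(t^*,T)$. This proves the lemma for $k=K$.

**Step 3: the jump.** Let $k<K$. By (E3) and (5), $x_{t^*}^{(k)}\ge2\zeta$, so
$$G_{t^*}=x_{t^*}+H_{k+1}v_k.$$
Its $k$-th coordinate is at least $H_{k+1}$, and its norm is $(1+o(1))H_{k+1}$. Since $b_{t^*}=o(H_{k+1})$, we obtain $H_{k+1}\le b_{t^*+1}\le(1+o(1))H_{k+1}$.

After this step, coordinate $k$ equals $-1+o(1)$ and coordinate $k+1$ equals $-(1-o(1))\sigma$. Every other coordinate is multiplied by $1-h_{t^*}$. This is an entry state for stage $k+1$. ∎

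## D Proof of the Lemmas in Section 5.2

Write $B=B_j$ and $R^2=\Delta_0+4N$. Call a step $t$ *interior* if both $t$ and $t+1$ lie in $I_j$. At such a step, $1/(\beta B)\le h_t\le1/B$.

We repeatedly use the following **summation principle**. Let $Z_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[Z_t\mid\mathcal F_t]\ge X_t\ge0$ on $\{t\in I_j\}$. Suppose that the sum of $Z_t$ over every finite initial segment of $I_j$ is at most $Q$, where $Q$ is known at time $t_j$. Then
$$\mathbb E_j\sum_{t\in I_j}X_t\le Q.$$
To see this, note that $\{t\in I_j\}\in\mathcal F_t$, take expectations over a finite horizon, and use monotone convergence.

### D.1 Proof of Lemma 4

We first bound the distance, adapting Lemma 3 of Xie et al. We have
$$r_{t+1}^2=r_t^2-2h_t\langle G_t,x_t\rangle+h_t^2\|G_t\|^2,\qquad \langle G_t,x_t\rangle\ge0.\tag{6}$$
The terms $h_t^2\|G_t\|^2$ sum to at most $\beta^2-1\le3$ over the interior steps of an epoch. The last step adds at most $1$. Hence $r_{t_j}^2\le\Delta_0+4(j-1)$, and $r_t\le R$ on $I_j$.

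(a) Summing (6) and using $2h_t\ge1/B$ shows that $\langle G_t,x_t\rangle$ sums to at most $BR^2$ over the interior steps. Apply the summation principle to $Z_t=\langle G_t,x_t\rangle\mathbf 1\{L_{\xi_t}\le\ell\}$, whose last term is at most $\ell R^2$. By Lemma 1 and $B\ge b_0$,
$$\mathbb E_j\sum_{t\in I_j}r_t^2\le\frac{(B+\ell)R^2}{\nu}\le CB.\tag{7}$$
Since $r_t^2>\epsilon$ on $I_j$, this gives $\mathbb E_j|I_j|\le CB/\epsilon$.

Next, $b_{t+1}\le b_t+L_{\xi_t}r_t$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E_jB_{j+1}\le B+\bar L\,\mathbb E_j\sum_{t\in I_j}r_t\le B+C\big(B\,\mathbb E_j|I_j|\big)^{1/2}.\tag{8}$$
This proves (a).

(b) Consider an interior step. If $L_{\xi_t}\le B$, then (6) and co-coercivity give $r_{t+1}^2\le r_t^2-\langle G_t,x_t\rangle/(2B)$. Otherwise, $r_{t+1}\le(1+L_{\xi_t}/B)r_t$. Define
$$Z_t=r_t^{1/2}\left[\frac{\langle G_t,x_t\rangle}{8Br_t^2}\mathbf 1\{L_{\xi_t}\le B\}-\sqrt{L_{\xi_t}/B}\;\mathbf 1\{L_{\xi_t}>B\}\right].$$
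The inequalities $(1-v)^{1/4}\le1-v/4$ and $\sqrt{1+v}\le1+\sqrt v$ give $Z_t\le r_t^{1/2}-r_{t+1}^{1/2}$ at interior steps. At every step, $Z_t\le r_t^{1/2}$. So the partial sums are at most $R^{1/2}$.

In a calm epoch, Lemma 1 gives
$$\mathbb E[Z_t\mid\mathcal F_t]\ge\frac{r_t^{1/2}}B\Big(\frac\nu8-W_1(B)\Big)\ge\frac{\nu r_t^{1/2}}{16B}.$$
Therefore
$$\mathbb E_j\sum_{t\in I_j}(r_t/R)^{1/2}\le16B/\nu.\tag{9}$$
Since $r_t\le R(r_t/R)^{1/2}$, the first inequality of (8) proves (b).

(c) Successive $B_k$ grow by a factor greater than $\beta$. For any $v\ge0$, summing two geometric series gives
$$\sum_kB_k\Psi(v/B_k)=\sum_{B_k\le v}\sqrt{vB_k}+\sum_{B_k>v}\frac{v^2}{B_k}\le c_\beta v.$$
Put $v=yL_i$ and average over $i$. ∎

### D.2 Proof of Lemma 5

Let $\omega=\delta(\beta-1)\nu/32$. Call epoch $j$ *quiet* if $B_j\ge\ell$ and $W_R(B_j)\le\omega$. Since $R\ge1$, a quiet epoch is calm. By Lemma 4(c), the number of occurring epochs that are not quiet is at most
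$$1+\max\{0,\log_\beta(\ell/b_0)\}+c_\beta R\bar L/\omega.$$
Because $R=\sqrt{\Delta_0+4N}$, this is less than $N$ when $N$ is large. Fix such an $N$. If epoch $N+1$ occurs, then the first quiet epoch has index at most $N$ and is followed by another epoch.

Suppose that epoch $j\le N$ is quiet. If epoch $j+1$ occurs, then $\sum_{t\in I_j}\|G_t\|^2>(\beta^2-1)B^2$, and therefore
$$\sum_{t\in I_j}\Psi(\|G_t\|/B)\ge\beta-1.\tag{10}$$
Indeed, either one argument of $\Psi$ is at least $1$, or $\Psi$ squares all of them.

The function $\Psi$ is increasing, and $\Psi(cv)\le c^{1/2}\Psi(v)$ for $c\in[0,1]$. Thus
$$\mathbb E[\Psi(\|G_t\|/B)\mid\mathcal F_t]\le(r_t/R)^{1/2}\,\omega/B.$$
By (9), the left side of (10) has conditional expectation at most $16\omega/\nu=\delta(\beta-1)/2$. So epoch $j+1$ occurs with conditional probability at most $\delta/2$.

The events that $j$ is the first quiet epoch are disjoint, and each is determined at time $t_j$. Summing over them proves the lemma. ∎

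### D.3 Proof of Lemma 6

Apply co-coercivity to the convex, $(L_i-1)$-smooth function $f_i-\frac12\|\cdot\|^2$. This gives
$$\Big\|\nabla f_i(x)-\frac{L_i+1}2x\Big\|\le\frac{L_i-1}2\|x\|,$$
and hence $\|x-h\nabla f_i(x)\|\le\max\{1-h,\ hL_i-1\}\|x\|$.

Put $u=1/B$, $z=1-u/\beta$ and $\varrho_i=\max\{z,\ uL_i-1\}$. Then $z\ge1-a$, and at every interior step
$$r_{t+1}\le\varrho_{\xi_t}r_t.\tag{11}$$

Let $\Gamma=(\mathbb E_i\varrho_i^{-\theta}-1)/\theta$ and $w_i=\varrho_i/z\ge1$. Since $z^\theta\Gamma=(1-z^\theta)/\theta-\mathbb E_i\varphi_\theta(w_i)$, we have
$$(B-1)m(\theta)z^\theta\,\Gamma=m_{u,\beta}(\theta)-\mathbb E_i\big[(B-1)m(\theta)\varphi_\theta(w_i)\big].\tag{12}$$
Indices with $w_i=1$ contribute nothing to the expectation. If $w_i>1$, then $L_i=B(1+zw_i)>B$, and
$$L_i-1\ge(B-1)(w_i+1)\ge(B-1)m(\theta)\varphi_\theta(w_i).$$
So the expectation in (12) is at most $\kappa-1$.

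For $\theta>0$, it is also at most $M(B)+\kappa m(\theta)/(A\theta)$, because $\varphi_\theta\le1/\theta$ and $\mathbb P_i(L_i>AB)\le\kappa/(AB)$. Under either hypothesis of the lemma, (12) therefore gives $\Gamma\ge c/B$.

(a) Put $q=-\theta\in(0,1)$, so that $\mathbb E_i\varrho_i^q\le1-qc/B$. By (11), the partial sums of $Z_t=r_t^q(1-\varrho_{\xi_t}^q)$ are at most $R^q$. The summation principle gives $\mathbb E_j\sum_{t\in I_j}r_t^q\le CB$. Since $r_t\le R^{1-q}r_t^q$, (8) gives $\mathbb E_jB_{j+1}\le CB$.

Next take $Z_t=-\log\varrho_{\xi_t}$. By Jensen's inequality, its conditional mean is at least $c/B$. By (11), its partial sums are at most $\log(R/\sqrt\epsilon)+\log(1/z)$. Hence $\mathbb E_j|I_j|\le CB\log\frac1\epsilon$.

(b) Take $Z_t=r_t^{-\theta}(\varrho_{\xi_t}^{-\theta}-1)$, whose conditional mean is $\theta\Gamma r_t^{-\theta}$. At interior steps, (11) gives $Z_t\le r_{t+1}^{-\theta}-r_t^{-\theta}$. A partial sum ending at $t$ is therefore at most $(r_t\varrho_{\xi_t})^{-\theta}\le z^{-\theta}\epsilon^{-\theta/2}$. Hence
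$$\mathbb E_j\sum_{t\in I_j}r_t^{-\theta}\le CB\epsilon^{-\theta/2}.\tag{13}$$

Let $\rho=\epsilon^{s(\theta)/2}$. Every $r>0$ satisfies $1\le(r/\rho)^2+(\rho/r)^\theta$. Summing this over $I_j$ and using (7) and (13) gives
$$\mathbb E_j|I_j|\le CB\big(\rho^{-2}+\rho^\theta\epsilon^{-\theta/2}\big)=2CB\epsilon^{-s(\theta)}.$$
Finally, (8) yields $\mathbb E_jB_{j+1}\le CB\epsilon^{-s(\theta)/2}$. ∎
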